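# k-MLE Convergence: A Short Proof, Margins, Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Yue and Solo that the k-MLE clustering algorithm converges to a local maximum of the k-MLE problem. Two inequalities replace the convex analysis in their argument, and the required uniqueness of the maximum likelihood estimate is proved directly. The same inequalities give first-order optimality for the problem with relaxed labels. Yue and Solo also assert local optimality for that relaxed problem. We prove this when no data point is tied between two clusters, and show by example that it can fail otherwise. For data with continuously distributed estimates, ties have probability zero.

## I. Introduction

Hard clustering splits a data set into disjoint groups. Many algorithms for it alternate between assigning points to groups and refitting the groups, and one would like to know what kind of optimum they reach.

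*k-MLE.* Yue and Solo [1] study this alternation with a log-likelihood as the criterion. Their framework includes k-means and Bregman clustering of exponential families [2]. Related algorithms appear in [3], [4]. Their main result [1, Theorem 11] says that the iterates converge to a local maximum when each cluster likelihood satisfies the uniqueness conditions of Mäkeläinen, Schmidt and Styan [5].

*Convergence.* The proof in [1] follows Selim and Ismail [6] and passes through ten preliminary results. It relaxes the labels, maximizes out the parameters, and differentiates the resulting convex function by a Danskin-type theorem. It then infers a local maximum from nonpositive directional derivatives. Uniqueness of the maximum likelihood estimate (MLE) is quoted from [5].

*Ties.* The work closest to ours is that of Li, Metel and Takeda [7]. They found that the inference from directional derivatives in [6] is invalid, and gave a k-means counterexample caused by a tie. They also proved that excluding ties restores local optimality for Bregman divergences, where the centres and the change in the criterion have closed forms. The invalid inference reappears as [1, Lemma 6], so a proof of the k-MLE theorem must be explicit about the meaning of local maximum.

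*Simplification.* Our proof has three short lemmas. The first is the usual counting argument for termination [6]. The second bounds the relaxed criterion directly and replaces the convexity, extreme point and differentiation results of [1]. It needs no closed forms, no derivatives, and no maximizing parameters at fractional labels. The third is MLE uniqueness, which we prove by a standard gradient flow argument. Beyond calculus and compactness, only the basic existence and continuity theory of differential equations is used.

Section II sets up the problem and Section III proves the theorem. Section IV, which that proof does not use, examines ties. Section V concludes, and the appendix gives the gradient flow argument.

## II. k-MLE: Problem and Algorithm

### A. k-MLE Formulation

The data are $x_1,\dots,x_N$ and there are $K\ge2$ clusters. Cluster $k$ has log-density $\ell(x,\theta_k)$ with $\theta_k\in\Omega$. Write $\Theta=(\theta_1,\dots,\theta_K)\in\Omega^K$.

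Let $\mathcal A$ be the set of nonnegative $N\times K$ matrices whose rows sum to one, and let $\mathcal B\subset\mathcal A$ consist of the binary ones. For $\tau\in\mathcal A$ put

$$
\mathcal L(\tau,\Theta)=\sum_{n=1}^N\sum_{k=1}^K\tau_{n,k}\,\ell(x_n,\theta_k),
\qquad
F(\tau)=\sup_{\Theta\in\Omega^K}\mathcal L(\tau,\Theta).
$$

The *k-MLE problem* is to maximize $\mathcal L$ over $\mathcal B\times\Omega^K$. The *relaxed problem*, called k-MLE-c in [1], is to maximize $F$ over $\mathcal A$. The following assumption is in force throughout.

**Assumption 1.** The set $\Omega\subset\mathbb R^q$ is open and bounded. Each $\ell(x_n,\cdot)$ is continuous and bounded above on $\Omega$.

*Remark.* In [1], $\ell$ is taken to be bounded; we need only the upper bound. If that failed for some $x_n$, placing $x_n$ alone in a cluster would make $\mathcal L$ unbounded above, and the k-MLE problem would have no solution.

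### B. k-MLE Algorithm

Starting from any $\Theta\in\Omega^K$, the algorithm repeats a sweep of two steps.

- **$\tau$-step.** Assign each $x_n$ to a cluster $k$ with the largest $\ell(x_n,\theta_k)$, breaking ties in any way. This maximizes $\mathcal L(\cdot,\Theta)$ over $\mathcal A$, row by row.
- **$\Theta$-step.** For each cluster $C_k=\{n:\tau_{n,k}=1\}$, choose $\theta_k$ to maximize the *cluster log-likelihood* $\sum_{n\in C_k}\ell(x_n,\cdot)$. This maximizes $\mathcal L(\tau,\cdot)$.

The first sweep is always accepted. After that, the first step that fails to increase $\mathcal L$ is discarded, and the algorithm stops with the current pair $(\tau^*,\Theta^*)$.

### C. Local Maxima

Three properties of the output must be distinguished.

- **L1.** The pair $(\tau^*,\Theta^*)$ is a local maximum of $\mathcal L$ on $\mathcal B\times\Omega^K$.
- **L2.** For every direction $d$ that is feasible for $\mathcal A$ at $\tau^*$,
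$$
\mathrm{DF}(\tau^*;d)=\lim_{\alpha\downarrow0}\frac{F(\tau^*+\alpha d)-F(\tau^*)}{\alpha}\le0 .
$$
- **L3.** The matrix $\tau^*$ is a local maximum of $F$ on $\mathcal A$.

The limit in L2 exists because $F$ is a supremum of linear functions, which makes the quotient monotone in $\alpha$.

L1 is the conclusion of [1, Theorem 11] as worded. It is a weak property, since $\mathcal B$ is discrete. L2 is the optimality criterion that the proof in [1] verifies. L3 is claimed there to be equivalent to L2, but is in fact stronger. We treat all three.

## III. k-MLE Convergence

### A. Convergence in Finitely Many Steps

**Lemma 1** (cf. [6]). *If each $\Theta$-step has a solution, the algorithm stops within $K^N+1$ sweeps. At its output, $\tau^*$ maximizes $\mathcal L(\cdot,\Theta^*)$ and $\Theta^*$ maximizes $\mathcal L(\tau^*,\cdot)$.*

*Proof.* After an accepted $\Theta$-step, $\mathcal L$ equals $F(\tau)$ for the current $\tau\in\mathcal B$. These values strictly increase, so there are at most $|\mathcal B|=K^N$ such steps. The last accepted step maximized $\mathcal L$ in one of its two arguments. The discarded step shows that the other argument was already optimal. ∎

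### B. A Margin Bound

Fix $\tau^*\in\mathcal B$, and let $k_n$ be the cluster to which it assigns $x_n$. Define the *margin* of $\Theta$ and the *mass moved* by $\tau\in\mathcal A$ as

$$
\gamma(\Theta)=\min_{n}\ \min_{k\ne k_n}\big[\ell(x_n,\theta_{k_n})-\ell(x_n,\theta_k)\big],
\qquad
s(\tau)=\sum_n\sum_{k\ne k_n}\tau_{n,k}.
$$

The function $\gamma$ is continuous, and $s(\tau)=\tfrac12\|\tau-\tau^*\|_1$ in the entrywise norm.

Call a maximizer $u^*$ of a function $f$ *well separated* if, for every open $U\ni u^*$, there is a $\delta>0$ such that $f\le f(u^*)-\delta$ outside $U$.

**Lemma 2.** *Let $\Theta^*$ be a well separated maximizer of $\mathcal L(\tau^*,\cdot)$. For every real $g<\gamma(\Theta^*)$ there is an $\epsilon>0$ such that*

$$
F(\tau)\le F(\tau^*)-g\,s(\tau)
\qquad\text{for all }\tau\in\mathcal A\text{ with }s(\tau)\le\epsilon. \tag{1}
$$

*Proof.* Subtracting a constant from $\ell$ changes neither $\gamma$ nor (1), so assume $\ell\le0$. The set $U=\{\Theta:\gamma(\Theta)>g\}$ is open and contains $\Theta^*$. Take the corresponding $\delta>0$, and consider $\tau\in\mathcal A$ with $s=s(\tau)\le1$.

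For $\Theta\in U$, since the rows of $\tau$ sum to one,

$$
\mathcal L(\tau,\Theta)
=\mathcal L(\tau^*,\Theta)-\sum_n\sum_{k\ne k_n}\tau_{n,k}\big[\ell(x_n,\theta_{k_n})-\ell(x_n,\theta_k)\big]
\le F(\tau^*)-gs. \tag{2}
$$

For $\Theta\notin U$, since $\tau\ge(1-s)\tau^*$ entrywise and $\ell\le0$,

$$
\mathcal L(\tau,\Theta)\le(1-s)\,\mathcal L(\tau^*,\Theta)\le(1-s)\big(F(\tau^*)-\delta\big). \tag{3}
$$

The right side of (3) is strictly below that of (2) at $s=0$, and hence on an interval $[0,\epsilon]$ that does not depend on $\Theta$. Taking the supremum over $\Theta$ gives (1). ∎

*Remark.* Margins are familiar from the analysis of k-means, e.g. [8], and well separated maxima from consistency proofs [9, Theorem 5.7]. Splitting the parameters into near and far ones is also the idea behind envelope theorems such as Danskin's [10]. Here the split gives the bound we need directly.

### C. Convergence under MLE Uniqueness

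A function $\lambda:\Omega\to\mathbb R$ satisfies the *uniqueness conditions* if:

1. $\Omega$ is connected and $\lambda$ is twice continuously differentiable;
2. $\lambda(\theta)\to c$ as $\theta\to\partial\Omega$, for some $c\in[-\infty,\infty)$;
3. the Hessian of $\lambda$ is negative definite at every stationary point.

These are the conditions of [5] imposed in [1, Theorems 9 and 11].

**Lemma 3** (cf. [5]). *Such a $\lambda$ has exactly one stationary point, and that point is a well separated maximizer.*

*Proof.* A complete proof is in the appendix. ∎

The three lemmas combine to give the main theorem.

**Theorem 4.** *Suppose the log-likelihood of each cluster formed by the algorithm satisfies the uniqueness conditions. Then the algorithm stops within $K^N+1$ sweeps at a pair $(\tau^*,\Theta^*)$ with margin $\gamma^*=\gamma(\Theta^*)\ge0$, and the following hold.*

*(a) The pair $(\tau^*,\Theta^*)$ is a strict local maximum of the k-MLE problem.*

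*(b) For every feasible direction $d$, $\ \mathrm{DF}(\tau^*;d)\le-\tfrac12\gamma^*\|d\|_1\le0$.*

*(c) If there are no ties, that is, if $\gamma^*>0$, then $\tau^*$ is a strict local maximum of the relaxed problem.*

*Proof.* By Lemma 3 each $\Theta$-step has a solution, so Lemma 1 applies. Since $\tau^*$ maximizes $\mathcal L(\cdot,\Theta^*)$, we have $\gamma^*\ge0$.

By Lemma 3 again, each $\theta_k^*$ is a well separated maximizer of its cluster log-likelihood. Every neighbourhood of $\Theta^*$ contains a product of neighbourhoods of the $\theta_k^*$. Outside that product, at least one cluster loses a fixed positive amount and none gains. Hence $\Theta^*$ is a well separated maximizer of $\mathcal L(\tau^*,\cdot)$.

(a) The point $\tau^*$ is isolated in $\mathcal B$, and $\mathcal L(\tau^*,\Theta)<\mathcal L(\tau^*,\Theta^*)$ for $\Theta\ne\Theta^*$.

(b) Put $\tau=\tau^*+\alpha d$ in (1), so that $s(\tau)=\tfrac12\alpha\|d\|_1$. Divide by $\alpha$, let $\alpha\downarrow0$, and then let $g\uparrow\gamma^*$.

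(c) Take $g=\gamma^*/2$ in (1). ∎

*Remark.* An empty cluster has zero log-likelihood and violates condition 3, so the hypothesis excludes it, both here and in [1]. Without the word "strict", part (a) needs only Lemma 1. It therefore holds whenever the $\Theta$-steps have solutions, even with empty clusters or several MLEs.

## IV. Ties and the Relaxed Problem

Theorem 4 gives L1 and L2 under the hypotheses of [1], and gives L3 when there are no ties. We now show that this proviso is needed and that it is usually met.

### A. A Counterexample

The following is a three-point variant of the example in [7, Section 3.1], arranged to satisfy the hypotheses of [1].

Let $\Omega=(-\pi/2,\pi/2)$, and use the Gaussian density with mean $\tan\theta$ and variance one. A nonempty cluster $C$ with sample mean $\bar x$ has log-likelihood

$$
\text{constant}-\tfrac12|C|(\tan\theta-\bar x)^2 .
$$

This tends to $-\infty$ at $\partial\Omega$, and its second derivative at the only stationary point is $-|C|\sec^4\theta<0$. So Assumption 1 and the uniqueness conditions hold.

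Take $K=2$, data $(x_1,x_2,x_3)=(-2,0,1)$, and initial means $(0,1)$. The first sweep produces the clusters $\{-2,0\}$ and $\{1\}$, with means $(-1,1)$. The point $x_2$ is now tied. The next $\tau$-step gains nothing, however the tie is broken, and the algorithm stops.

Let $\tau_\alpha$ move a fraction $\alpha\in(0,1]$ of $x_2$ to the second cluster. Two points at distance $r$ with weights $v,w$ have weighted sum of squares $vwr^2/(v+w)$ about their weighted mean. Therefore

$$
F(\tau_\alpha)-F(\tau^*)
=\frac12\left[2-\frac{4(1-\alpha)}{2-\alpha}-\frac{\alpha}{1+\alpha}\right]
=\frac{3\alpha^2}{2(2-\alpha)(1+\alpha)}>0 .
$$

Thus L3 fails although L2 holds. This refutes [1, Lemma 6], and it refutes [1, Theorem 11] if that theorem is read as asserting L3.

### B. Necessity of a Positive Margin

The next result extends [7, Theorem 4.3] from Bregman divergences to likelihoods.

**Proposition 5.** *In the setting of Theorem 4, suppose that each $\ell(x_n,\cdot)$ also satisfies the uniqueness conditions, and that $\theta_1^*,\dots,\theta_K^*$ are distinct. Then L3 holds if and only if $\gamma^*>0$.*

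*Proof.* Sufficiency is Theorem 4(c). If $\gamma^*=0$, some $x_n$ is tied between $j=k_n$ and another cluster $k$. Let $\tau_\alpha$ move a fraction $\alpha\in(0,1]$ of $x_n$ from $j$ to $k$. Then $\mathcal L(\tau_\alpha,\Theta^*)=F(\tau^*)$.

At $\Theta^*$, the gradients of $\mathcal L(\tau_\alpha,\cdot)$ in $\theta_j$ and $\theta_k$ are $-\alpha\nabla\ell(x_n,\theta_j^*)$ and $\alpha\nabla\ell(x_n,\theta_k^*)$. They cannot both vanish, because $\ell(x_n,\cdot)$ has only one stationary point. Hence $\Theta^*$ does not maximize $\mathcal L(\tau_\alpha,\cdot)$, and $F(\tau_\alpha)>F(\tau^*)$ for every $\alpha\in(0,1]$. ∎

### C. Ties with Continuous Data

**Proposition 6.** *Let $x_1,\dots,x_N$ be independent random vectors. Suppose that, for every nonempty $C\subset\{1,\dots,N\}$, the log-likelihood of $C$ almost surely satisfies the uniqueness conditions, and that its maximizer $\hat\theta_C$ has a Lebesgue density. Then, with probability one, every run of the algorithm in which no cluster is empty ends at a strict local maximum of the relaxed problem.*

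*Proof.* A tie at the output means that $\ell(x_n,\hat\theta_D)=\ell(x_n,\hat\theta_C)$ for some disjoint nonempty sets $C,D$ and some $n\in C$. Fix such a triple and condition on the data in $C$. The equation then places $\hat\theta_D$ in a fixed level set of $\ell(x_n,\cdot)$.

By Lemma 3 and the implicit function theorem, this level set is a $C^1$ hypersurface apart from at most one point, so it has Lebesgue measure zero. Since $\hat\theta_D$ has a density and is independent of the data in $C$, the equation has probability zero. There are finitely many triples, so Theorem 4(c) completes the proof. ∎

For example, Proposition 6 covers the Gaussian model of Section IV-A whenever the independent data have densities.

## V. Conclusion

The k-MLE convergence theorem follows from a counting argument, the inequalities (2) and (3), and uniqueness of the cluster MLEs. Under the hypotheses of [1], the output is a strict local maximum of the k-MLE problem and is first-order optimal for the relaxed problem. Local optimality for the relaxed problem is false under those hypotheses alone, but it holds whenever the output has no ties.

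## Appendix: Proof of Lemma 3

Existence and uniqueness are due to [5]. The argument by basins of attraction is standard in critical point theory and is included to keep the proof self-contained.

*Existence.* Set $\lambda=c$ on $\partial\Omega$. Then $\lambda$ is a continuous map from the compact set $\overline\Omega$ to $[-\infty,\infty)$. Its minimum is not attained in $\Omega$, since an interior minimizer would be stationary with a positive semidefinite Hessian. Hence $\lambda>c$ on $\Omega$. It follows that the maximum is attained in $\Omega$, and that $\{\lambda\ge\lambda(\theta_0)\}$ is a compact subset of $\Omega$ for every $\theta_0\in\Omega$.

*Uniqueness.* Consider the differential equation $\dot\theta=\nabla\lambda(\theta)$, whose right side is $C^1$. Along a solution, $\frac{d}{dt}\lambda=\|\nabla\lambda\|^2$. The solution starting at $\theta_0$ therefore stays in the compact set $\{\lambda\ge\lambda(\theta_0)\}$, exists for all $t\ge0$, and satisfies $\int_0^\infty\|\nabla\lambda\|^2\,dt<\infty$. So it has an accumulation point that is stationary.

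By condition 3 and Taylor's theorem, each stationary point $p$ is the centre of an open ball $B_p\subset\Omega$ on which

$$
(\theta-p)^\top\nabla\lambda(\theta)\le-a_p\|\theta-p\|^2
$$

for some $a_p>0$. Inside $B_p$ the distance to $p$ decays exponentially, so a solution converges to $p$ exactly when it enters $B_p$. In particular, every solution converges to a stationary point.

Let $W_p$ be the set of starting points whose solutions converge to $p$. These sets partition $\Omega$, and $p\in W_p$. Each is open, because $B_p$ is open and solutions depend continuously on their starting points. As $\Omega$ is connected, there is only one stationary point $p$, and it is the unique maximizer.

*Separation.* If $U\subset\Omega$ is open and contains $p$, then $\lambda$ attains its maximum over the compact set $\overline\Omega\setminus U$. That maximum is less than $\lambda(p)$. ∎
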